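# Statistical Learning: A Short Proof that Stability Implies Generalization and Characterizes Consistency of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Niyogi, Poggio and Rifkin showed that a leave-one-out condition, *CVEEE$_{loo}$ stability*, (a) makes every symmetric learning algorithm generalize and (b) holds for Empirical Risk Minimization (ERM) exactly when ERM is consistent, or equivalently when the loss class is uniform Glivenko-Cantelli. We give a short, self-contained proof of the whole theorem. Its hardest implication, from consistency to uniform convergence, was originally quoted from the theory of scale-sensitive dimensions. We prove it directly, by running the learner on a few relabeled points drawn from the average of the true and empirical distributions. No combinatorial dimension, symmetrization or exponential inequality is needed.

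## 1 Introduction

A learning algorithm *generalizes* if its training error approaches its expected error. It is *consistent* if its expected error approaches the best value available in the hypothesis space. For ERM, classical theory ties both properties to uniform convergence of empirical means, known as the *uniform Glivenko-Cantelli (uGC)* property.

Another line of work asks how the output reacts to a change in one example. Devroye and Wagner [7] and Bousquet and Elisseeff [6] derived error bounds from such *stability* conditions. Kutin and Niyogi [10] obtained a converse for realizable classification. Mukherjee, Niyogi, Poggio and Rifkin [12] then found a condition that suffices for generalization of any symmetric algorithm and, for ERM, is equivalent to consistency and to the uGC property.

Their necessity proof starts from a quoted theorem [1]: consistency implies the uGC property. The standard proof of this has three stages. A lower bound on learning shows that the fat-shattering dimensions are finite [4]. A Sauer-type lemma bounds the covering numbers [1]. Symmetrization and an exponential inequality then give uniform convergence. Villa, Rosasco and Poggio [17] survey this route and ask for a more direct passage from learnability to stability.

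The closest simplification we know is due to Shalev-Shwartz, Shamir, Srebro and Sridharan [14, 15]. By running the learner on a resample of the training set, they show that consistency, generalization and leave-one-out stability of ERM are equivalent. This does not give the uGC property, which can fail in their more general setting.

It is also known that a learner can replace the Sauer-type lemma. Running it on every labeling of a small sample approximates every hypothesis. This idea goes back to Benedek and Itai [5]. It was used for real-valued functions by Bartlett and Long [3], and developed by Hopkins, Kane, Lovett and Mahajan [9], who also discretize the labels. Alon, Hanneke, Moran and Waknine [2] build covers from learners on the way to sharp uniform convergence bounds. For binary classes, Dughmi and Pour [8] pass from a learner to a packing bound, and then control ERM by double sampling.

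We combine resampling with relabeling and add one step, which to our knowledge is new: *the small sample is drawn from the average of the true and empirical distributions*. The learner's output then approximates a given hypothesis under both distributions at once. This simplifies the proof in three ways:

1. True and empirical errors are compared directly, without a ghost sample or a bound on packing or covering numbers.
2. The number of labelings does not depend on the size of the training set, so a variance computation replaces exponential inequalities.
3. All the equivalences for ERM, including the uGC property, lie on one cycle of short implications.

The remaining steps are shortened forms of arguments in [12], proved here in full.

Section 2 fixes the setting. Section 3 contains the entire proof. Section 4, which the proof does not use, treats other loss functions. Section 5 compares the argument with earlier ones.

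## 2 Background: learning and uniform convergence

### 2.1 The learning problem

We keep the setting of [12]. Let $Z=X\times Y$, where $X$ is a compact Euclidean domain and $Y\subset\mathbb R^k$ is closed. The hypothesis space $\mathcal H$ is a nonempty set of measurable functions $f:X\to Y$. The loss at $z=(x,y)$ is
$$V(f,z)=|f(x)-y|^2,$$
and $V\le M$ on $\mathcal H\times Z$. In Section 3 the form of the loss matters only in Theorem 3.2. The other steps use only $0\le V\le M$.

A training set $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\mu$ on $Z$. Its empirical measure is $\mu_S$, and $S^i$ is $S$ without $z_i$. Put
$$I[f]=\int V(f,z)\,d\mu,\qquad I_S[f]=\int V(f,z)\,d\mu_S,$$
$$\Delta_S[f]=I[f]-I_S[f],\qquad \eta=\inf_{f\in\mathcal H}I[f].$$

A *learning map* assigns to each $S$ a function $f_S\in\mathcal H$. It is assumed symmetric, meaning that the order of the examples is irrelevant. As is implicit in [12], $V(f_S,z)$ is jointly measurable in $(S,z)$.

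### 2.2 Almost minimizers of the empirical risk

A learning map is an *ERM* if, for all $S$ of size $n$,
$$I_S[f_S]\le\inf_{f\in\mathcal H}I_S[f]+\varepsilon_n,\qquad\text{where } \varepsilon_n\ge0,\quad n\varepsilon_n\to0. \tag{1}$$
This is the almost-ERM of [12], with the tolerance prescribed in Section 2.3 there. Minimizers need not exist.

### 2.3 Generalization, consistency and uGC classes

For random quantities depending on $n$ and $\mu$, write $A\approx B$ if
$$\lim_{n\to\infty}\sup_\mu\mathbb P\{|A-B|>t\}=0\quad\text{for every }t>0.$$
This relation is transitive.

**Definition 2.1** *A learning map generalizes if $I[f_S]\approx I_S[f_S]$. It is (universally) consistent if $I[f_S]\approx\eta$. The loss class $\mathcal L=\{V(f,\cdot):f\in\mathcal H\}$ is uGC if $\sup_{f\in\mathcal H}|\Delta_S[f]|\approx0$.*

If this supremum is not measurable, its probabilities and expectations are understood as outer ones.

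## 3 Stability, generalization and consistency: the proof

### 3.1 From probabilities to means

Suppose $|A-B|\le M$. If $\mathbb P\{|A-B|>\beta\}\le\delta$, then
$$\mathbb E|A-B|\le\beta+M\delta. \tag{2}$$
Conversely, if $\mathbb E|A-B|\le b$, Markov's inequality gives $\mathbb P\{|A-B|>\sqrt b\}\le\sqrt b$.

Hence $A\approx B$ is equivalent to $\sup_\mu\mathbb E|A-B|\to0$. It is also equivalent to the form used in [12]: there are $\beta_n,\delta_n\to0$ with $\mathbb P\{|A-B|>\beta_n\}\le\delta_n$ for all $\mu$. In particular, consistency says that
$$c_n:=\sup_\mu\big(\mathbb E I[f_S]-\eta\big)\longrightarrow0. \tag{3}$$

### 3.2 Four leave-one-out conditions

Let
$$d_i=V(f_{S^i},z_i)-V(f_S,z_i),\qquad I_{loo}=\frac1n\sum_{i=1}^nV(f_{S^i},z_i),$$
and define
$$\begin{aligned}
\gamma_{CV}&=\mathbb E|d_i|, &\qquad \gamma_{E}&=\mathbb E\big|I[f_{S^i}]-I[f_S]\big|,\\
\gamma_{EE}&=\mathbb E\big|I_{S^i}[f_{S^i}]-I_S[f_S]\big|, &\qquad \gamma_{EL}&=\mathbb E\big|I[f_S]-I_{loo}\big|.
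\end{aligned}$$
By symmetry these numbers do not depend on $i$.

**Definition 3.1** *A learning map is CV$_{loo}$, E$_{loo}$, EE$_{loo}$ or Eloo$_{err}$ stable if, respectively, $\gamma_{CV}$, $\gamma_E$, $\gamma_{EE}$ or $\gamma_{EL}$ tends to zero uniformly in $\mu$. It is CVEEE$_{loo}$ stable if it has the first three properties, and LOO stable if it has the first and the last.*

By Section 3.1, these are the distribution-independent definitions of [12].

We record two facts. Since $z_i$ is independent of $S^i$ and the map is symmetric,
$$\mathbb E d_i=\mathbb E I[f_{S^i}]-\mathbb E I_S[f_S]. \tag{4}$$
Since $I_{loo}-I_S[f_S]$ is the average of the $d_i$,
$$\mathbb E\big|I_{loo}-I_S[f_S]\big|\le\gamma_{CV}. \tag{5}$$

### 3.3 Stability implies generalization

Like [12] and [13], we estimate a second moment. One identity suffices.

**Theorem 3.1** *For every learning map, every $\mu$ and every $n\ge2$,*
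$$\mathbb E\big(\Delta_S[f_S]\big)^2\le M(\gamma_{CV}+2\gamma_E+\gamma_{EE}),\qquad \mathbb E\big|\Delta_S[f_S]\big|\le\gamma_{CV}+\gamma_{EL}.$$
*Thus CVEEE$_{loo}$ stability and LOO stability each imply generalization.*

PROOF: Put
$$D=\Delta_S[f_S],\qquad U=I[f_S]-V(f_S,z_i),$$
$$D'=\Delta_{S^i}[f_{S^i}],\qquad U'=I[f_{S^i}]-V(f_{S^i},z_i).$$
All four lie in $[-M,M]$. The variable $D$ is symmetric in the examples and is the average of $U$ over $i$, so $\mathbb E D^2=\mathbb E[DU]$. Given $S^i$, the variable $D'$ is constant and $U'$ has mean zero, so $\mathbb E[D'U']=0$. Therefore
$$\mathbb E D^2=\mathbb E\big[D(U-U')+(D-D')U'\big]\le M(\gamma_E+\gamma_{CV})+M(\gamma_E+\gamma_{EE}).$$
The second bound follows from (5) and the triangle inequality. □

REMARKS:

1. This contains the quantitative Theorem 3.1 of [12]. In terms of the $(\beta,\delta)$ constants of the three conditions, (2) shows that our first bound is at most
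$$B=2M(\beta_{CV}+M\delta_{CV})+3M(\beta_{E}+M\delta_{E})+5M(\beta_{EE}+M\delta_{EE}).$$
Markov's inequality gives $\mathbb P\{|D|>B^{1/4}\}\le\min(1,B^{1/2})\le B^{1/4}$, which is the bound stated there.

2. The same bound holds for the smaller training set. Take instead $U=V(f_S,z_i)-I_S[f_S]$ and $U'=V(f_{S^i},z_i)-I_{S^i}[f_{S^i}]$. Then $\mathbb E[DU]=0$ and $\mathbb E[D'U']=\mathbb E D'^2$, and the same computation gives $\mathbb E D'^2\le M(\gamma_{CV}+\gamma_E+2\gamma_{EE})\le B$.

### 3.4 Stability characterizes consistency of ERM

#### 3.4.1 An ERM that generalizes is stable

**Lemma 3.1** *An ERM that generalizes has all four stability properties.*

PROOF: Let $\tau_n=n\varepsilon_n+(n-1)\varepsilon_{n-1}$, which tends to zero, and let
$$A=nI_S[f_S]-(n-1)I_{S^i}[f_{S^i}].$$
Every $f$ satisfies $nI_S[f]-(n-1)I_{S^i}[f]=V(f,z_i)$. Applying (1) on $S^i$ with competitor $f_S$, and on $S$ with competitor $f_{S^i}$, we get
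$$V(f_S,z_i)-(n-1)\varepsilon_{n-1}\le A\le V(f_{S^i},z_i)+n\varepsilon_n. \tag{6}$$
It follows that
$$n\big|I_S[f_S]-I_{S^i}[f_{S^i}]\big|=\big|A-I_{S^i}[f_{S^i}]\big|\le M+\tau_n.$$
Together with generalization at sizes $n-1$ and $n$, this gives
$$I[f_{S^i}]\approx I_{S^i}[f_{S^i}]\approx I_S[f_S]\approx I[f_S], \tag{7}$$
which contains E$_{loo}$ and EE$_{loo}$ stability.

The two ends of (6) give $d_i\ge-\tau_n$, the "almost positivity" of [12]. So $\gamma_{CV}\le\mathbb E d_i+2\tau_n$, which tends to zero uniformly by (4) and (7). Finally, (5) gives $I_{loo}\approx I_S[f_S]\approx I[f_S]$. □

#### 3.4.2 A stable ERM is consistent

**Lemma 3.2** *A CV$_{loo}$ stable ERM is consistent.*

PROOF: By (1), $\mathbb E I_S[f_S]\le I[f]+\varepsilon_n$ for every $f\in\mathcal H$. Taking the infimum over $f$ and using (4),
$$\mathbb E I[f_{S^i}]-\eta\le\varepsilon_n+\mathbb E d_i\le\varepsilon_n+\gamma_{CV}.$$
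Hence $c_{n-1}\to0$. □

#### 3.4.3 Consistency implies uniform convergence

A function that depends on few examples cannot overfit. This is the observation behind sample compression [11], and we need only its weakest form.

**Lemma 3.3** *Let $J$ be a fixed set of at most $m$ indices, and let $g\in\mathcal H$ depend on $S$ only through $(z_j)_{j\in J}$, measurably. Then*
$$\mathbb E\big|\Delta_S[g]\big|\le M\Big(\frac mn+\frac1{\sqrt n}\Big).$$

PROOF: Write $n\Delta_S[g]=\sum_i\big(I[g]-V(g,z_i)\big)$. The terms with $i\in J$ total at most $mM$ in absolute value. Given $(z_j)_{j\in J}$, the other terms are independent, centered and bounded by $M$. Their sum has second moment at most $nM^2$, and hence mean absolute value at most $M\sqrt n$. □

The next proof shows that under consistency, every hypothesis is close to a function of this kind.

**Theorem 3.2** *If some learning map is consistent, then $\mathcal L$ is uGC.*

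PROOF: Fix $\alpha>0$, and by (3) choose $m$ with $c_m\le\alpha^2$. Since $V\le M$, the set $Y$ is bounded. So there are a finite set $Y_0\subset Y$ and a measurable rounding map $q:Y\to Y_0$ with $|q(y)-y|\le\alpha$. For $u\in X^m$ and $v\in Y_0^m$, let $g_{u,v}$ be the output of the learning map on $(u_1,v_1),\dots,(u_m,v_m)$.

Given $\mu$ and $S$, let $\nu$ be the $X$-marginal of $\frac12(\mu+\mu_S)$. Draw $u_1,\dots,u_m$ i.i.d. from $\nu$, and write $\mathbb E_u$ for the expectation over this draw with $S$ fixed.

*Step 1: approximating an arbitrary hypothesis.* Fix $S$ and $f\in\mathcal H$. Put $h=q\circ f$, and let $g=g_{u,v}$ with $v_j=h(u_j)$. Then $g$ is trained on $m$ independent examples from the law of $(x,h(x))$, $x\sim\nu$. Under that law $f$ has risk at most $\alpha^2$. Since $c_m$ is a supremum over all distributions,
$$\mathbb E_u\int|g-h|^2\,d\nu\le\alpha^2+c_m\le2\alpha^2.$$
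By the Cauchy-Schwarz inequality and $|f-h|\le\alpha$,
$$\mathbb E_u\int|f-g|\,d\nu\le3\alpha.$$

Factoring a difference of squares gives $|V(f,z)-V(g,z)|\le2\sqrt M\,|f(x)-g(x)|$. Integrating this against $\mu+\mu_S$,
$$\big|\Delta_S[f]-\Delta_S[g]\big|\le4\sqrt M\int|f-g|\,d\nu.$$
Now average over $u$, and bound $|\Delta_S[g]|$ by the sum over all labelings:
$$\big|\Delta_S[f]\big|\le12\alpha\sqrt M+\sum_{v\in Y_0^m}\mathbb E_u\big|\Delta_S[g_{u,v}]\big|. \tag{8}$$
The right side is a measurable function of $S$ that *does not depend on $f$*.

*Step 2: averaging over $S$.* Generate each $u_j$ by tossing a fair coin. On heads, take a fresh point from the $X$-marginal of $\mu$. On tails, take $x_i$ for a uniformly random index $i$. The coins, fresh points and indices are independent of $S$. Once they and $v$ are fixed, $g_{u,v}$ depends on at most $m$ specified examples of $S$. Applying Lemma 3.3 conditionally to each term of (8), we obtain
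$$\mathbb E\sup_{f\in\mathcal H}\big|\Delta_S[f]\big|\le12\alpha\sqrt M+|Y_0|^m\,M\Big(\frac mn+\frac1{\sqrt n}\Big).$$
Neither $m$ nor $Y_0$ depends on $\mu$ or $n$. Take the supremum over $\mu$, let $n\to\infty$, and then let $\alpha\to0$. □

#### 3.4.4 Main result

**Theorem 3.3** *For any ERM over $\mathcal H$, the following conditions are equivalent:*

- *(a) it is CVEEE$_{loo}$ stable;*
- *(a′) it is LOO stable;*
- *(a″) it is CV$_{loo}$ stable;*
- *(b) it is universally consistent;*
- *(b′) it generalizes;*
- *(c) $\mathcal L$ is uGC.*

PROOF: By definition, (a) and (a′) each imply (a″). Lemma 3.2 gives (a″) ⇒ (b), and Theorem 3.2 gives (b) ⇒ (c). Since $f_S\in\mathcal H$, (c) implies (b′). By Lemma 3.1, (b′) implies both (a) and (a′). □

Theorems 3.1 and 3.3 contain the two main results of [12], numbered 3.1 and 3.6 there.

REMARKS:

1. Condition (c) does not mention the learning map. So if one ERM over $\mathcal H$ has these properties, all of them do.
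2. The *pointwise hypothesis stability* of [12] is the condition $\sup_\mu\gamma_{CV}\to0$, that is, (a″). Its one-sided version, *pseudoPH stability*, asks only for a vanishing uniform upper bound on $\mathbb E d_i$. That is all the proof of Lemma 3.2 uses, so it can be added to the list.

## 4 Stability and consistency for other losses

The square loss is a standing assumption of [12], and some assumption is needed for (b) ⇒ (c). Following Vapnik [16], take $X=Y=[0,1]$ and $V(f,z)=f(x)$. Let $\mathcal H$ consist of the zero function and the functions $\frac12(1+\mathbf 1_F)$ with $F$ finite. Exact ERM always returns zero, so it is stable and consistent. But if $x$ is uniform, the choice $F=\{x_1,\dots,x_n\}$ gives $|\Delta_S[f]|=\frac12$.

Everything else holds for an arbitrary bounded loss. The proof below is the resampling argument of [14, 15], with Lemma 3.3 replacing their treatment of repeated indices.

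**Theorem 4.1** *For any loss with $0\le V\le M$, conditions (a), (a′), (a″), (b) and (b′) are equivalent, and (c) implies all of them.*

PROOF: Only (b) ⇒ (b′) needs a new argument. Let $m=\lceil\sqrt n\,\rceil$ and $r_n=M(m/n+1/\sqrt n)$. Form $T$ by picking $m$ examples of $S$ at independent uniform indices. Given $S$, this is an i.i.d. sample from $\mu_S$, so (3) gives
$$\mathbb E\big[I_S[f_T]\mid S\big]\le I_S[f_S]+c_m.$$
Given the indices, Lemma 3.3 applies to $f_T$. Hence
$$\eta\le\mathbb E I[f_T]\le\mathbb E I_S[f_S]+c_m+r_n.$$
Choose a nonrandom $f\in\mathcal H$ with $I[f]\le\eta+1/n$. The variable $I_S[f]+\varepsilon_n-I_S[f_S]$ is nonnegative by (1), and its mean is at most $1/n+\varepsilon_n+c_m+r_n\to0$. Therefore
$$I_S[f_S]\approx I_S[f]\approx I[f]\approx\eta\approx I[f_S],$$
where the second link is Lemma 3.3 with $J$ empty and the last is consistency. □

## 5 Discussion

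The table compares the ingredients of the two proofs.

| Step | Proof in [12] (its numbering) | Present proof |
|---|---|---|
| Stability ⇒ generalization | Lemmas 3.2 and 3.3, with two separate product estimates | One identity and the triangle inequality |
| Stability of ERM ⇒ consistency | Theorem 3.2 | The same idea, in one inequality |
| Consistency ⇒ uGC | Quoted from [1] | Theorem 3.2, using one variance bound |
| uGC ⇒ stability of ERM | Theorem 3.3 and Lemmas 3.4–3.9 | The two-sided bound (6) |

The shortest proof of the full theorem that we can assemble from earlier work uses [14, 15] for the link between stability and consistency. To reach (c), it must still bound packing numbers, through a dimension or in the manner of [5, 3, 8]. It must then pass to a cover, symmetrize, and apply an exponential inequality with a union bound. Theorem 3.2 replaces those steps and makes the separate resampling argument unnecessary for the square loss.

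We close with two remarks on scope.

1. The factor $|Y_0|^m$ makes the rate in Theorem 3.2 poor. The equivalence in [12] asserts no rate, so nothing is lost. Sharp rates require finer tools, such as those of [2].
2. The proof applies consistency to a distribution built from the training set, so uniformity over distributions is essential. For a single fixed distribution, learnability does not imply uniform convergence [5, 9].
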